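# Understanding the Limits of Robust Kernel Regression: The Effective Hypothesis Space Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the scale $\sigma$ of a robust loss must be coupled with the regularization parameter $\lambda$ in kernel regression. Feng and Wu analyze Huber regression by confining the estimator to the effective hypothesis space $\{\|f\|_\infty\le\sigma/2\}$. We show that this confinement is necessary for universal consistency. Our results cover the Gaussian kernel and other smooth kernels, with convex or redescending losses. We construct one noiseless problem with a continuous target on which the prediction error diverges for all tunings with $\lambda\to0$ and $\lambda\le\sigma^{-\alpha}$, $\alpha>2$. At a fixed scale, even an oracle choice of $\lambda$ fails. We then prove that, under a conditional $(1+\epsilon)$-moment condition and for sufficiently smooth kernels, a tuning is universally consistent if and only if $\lambda\to0$ and $\liminf\lambda\min\{n,\sigma^2\}>0$. Finally, we determine the worst-case squared bias up to constants. For the Huber loss it is $G+G^{3/2}/(\sigma\sqrt\lambda)$, where $G=\lambda^\beta+\sigma^{-2\epsilon}$ is the sum of the usual regularization and robustness biases.

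## 1 Introduction and Overview

This paper concerns the joint choice of the two tuning parameters in robust kernel regression. Feng and Wu [7] argue that a robust estimator should be judged by its $L_2$ prediction error. They bound this error under heavy-tailed noise by showing that, for suitably coupled parameters, the estimator lies with high probability in
$$\mathcal H_\sigma=\{f\in\mathcal H_K:\|f\|_\infty\le\sigma/2\}.$$
We determine how far their coupling can be relaxed and what happens beyond that point.

### 1.1 Robust learning in a reproducing kernel Hilbert space

Let $\mathcal X=[0,1]^d$, let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from $\rho$, and let $f^\star(x)=\mathbb E[y|x]$. For $\sigma\ge1$ put $\ell_\sigma(t)=\sigma^2\ell(t/\sigma)$ and $\mathcal R(f)=\mathbb E\,\ell_\sigma(y-f(x))$, with empirical version $\mathcal R_{\mathbf z}$. The estimator is
$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H_K}J_{\mathbf z}(f),\qquad J_{\mathbf z}(f)=\mathcal R_{\mathbf z}(f)+\lambda\|f\|_K^2 .\tag{1}$$
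Its population version $f_{\sigma,\lambda}$ minimizes $\mathcal R(f)+\lambda\|f\|_K^2$. For a nonconvex loss, any measurable choice of global minimizer is allowed.

**Assumption 1.** The loss $\ell$ is even with $\ell(0)=0$. Its derivative is Lipschitz and satisfies $|\ell'|\le L$. Near zero, $\ell''$ is continuous, with $\ell''(0)=2$. On $(0,\infty)$, $\ell(t)$ is nondecreasing and $\ell(t)/t^2$ is nonincreasing.

After normalization, the Huber, pseudo-Huber, Cauchy, Tukey, Welsch and Geman–McClure losses all qualify. The assumption implies
$$\ell(1)\min\{t^2,\sigma^2\}\le\ell_\sigma(t)\le\min\{t^2,L\sigma|t|\}.\tag{2}$$

### 1.2 A close-up example: three points and no noise

The following informal picture underlies our lower bounds. Put labels $0$ and $1$ at two frequent inputs whose distance is a large multiple of $\sqrt\lambda$. The estimator can afford to fit both, with a slope of order $\lambda^{-1/2}$. Being smooth, it then reaches a height of order $\lambda^{-1/2}$ a fixed distance away. Place a third input there, with label $0$ and probability $\mu$.

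The overshoot adds about $\mu\sigma/\sqrt\lambda$ to the Huber risk and about $\mu/\lambda$ to the prediction error. If
$$\lambda\ll\mu\ll\sqrt\lambda/\sigma,$$
the first cost is negligible and the second is large. The estimator treats a correct label as an outlier, however often it observes that label. Such a $\mu$ exists precisely when $\lambda\sigma^2\ll1$.

### 1.3 Coupling the parameters: knowns and unknowns

For a fixed convex loss of linear growth, Christmann and Steinwart [2] prove risk consistency. Köhler [9] obtains $L_1$ convergence to the risk minimizer, and his negative results concern responses without a first moment. Kalogridis [8] proves $L_2$ rates for convex losses under an embedding condition that restricts the input distribution. Heavy-tailed kernel least squares is studied in [11].

Sharp results on Huber regression with a growing scale concern linear models [16] or uniformly bounded network classes [4, 5]. The failure of a fixed scale exhibited in [6] is caused by skewed noise and disappears for noiseless data.

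For the scheme (1) with arbitrary input distribution, the closest result is [7]. It takes $\lambda\asymp\sigma^{-\alpha}$ with $\alpha\le\min\{1+\epsilon,2\}$ and identifies two biases, $\lambda^\beta$ and $\sigma^{-2\epsilon}$. To our knowledge, it was not known whether any such coupling is needed.

Two ingredients of our examples have precedents. Nord [13] showed that spline interpolation can diverge on irregular meshes. Rare influential inputs are a standard source of lower bounds for least squares, as in Shamir [15], and the related condition $n\lambda\gtrsim1$ is familiar from ridge regression [12]. There the rare input matters because the sample says little about it. Here the loss discounts it, so the failure persists with unlimited data.

### 1.4 Contributions to the literature

First, we construct one noiseless distribution that defeats every tuning with $\lambda\le\sigma^{-\alpha}$, $\alpha>2$, including data-dependent tunings. It depends on neither the loss nor the kernel.

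Second, we characterize the deterministic tunings that are universally consistent under heavy-tailed noise. Every such tuning puts $f_{\mathbf z}$ in $\mathcal H_\sigma$ with probability tending to one. The characterization includes nonconvex losses, for which [7] proposes an extension without proving it.

Finally, we give matching upper and lower bounds on the worst-case bias, for every scale and all small $\lambda$.

**Road-map of the paper.** Section 2 proves the overshoot estimate, and Section 3 constructs the counterexample. Section 4 gives a comparison inequality that needs no localization. Section 5 proves the characterization and the bias formula. Sections 6 and 7 discuss the results and conclude.

**Notation and convention.** We write $\|\cdot\|_{2,\rho}$ for the norm of $L^2_{\rho_x}$, $\mathcal B_R$ for the ball of radius $R$ in $\mathcal H_K$, and $P,P_n$ for population and empirical means. Constants $c,C>0$ may change between lines and never depend on $n,\sigma,\lambda$. We identify $t\in[0,1]$ with $(t,0,\dots,0)\in\mathcal X$, and $f'$ is the derivative along this segment.

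## 2 Fitting a Steep Pair Forces an Overshoot

**Assumption 2.** The kernel is $K(x,x')=\int e^{i\xi\cdot(x-x')}\omega(\xi)\,d\xi$, where $\omega$ is an even probability density bounded away from zero near the origin. Moreover, $\int|\xi|^{2+2\gamma}\omega(\xi)\,d\xi<\infty$ for some $\gamma\in(0,1]$.

This covers Gaussian kernels and Matérn kernels of order $\nu>1$. The space $\mathcal H_K$ consists of the real functions $f(x)=\int e^{i\xi\cdot x}u(\xi)\omega(\xi)\,d\xi$, and $\|f\|_K$ is the least possible $\|u\|_{L^2(\omega)}$. By Cauchy–Schwarz, for some $L_K$,
$$\|f\|_\infty\le\|f\|_K,\qquad |f'(t)|\le L_K\|f\|_K,\qquad |f'(s)-f'(t)|\le L_K\|f\|_K|s-t|^\gamma.\tag{3}$$
The space is dense in $C(\mathcal X)$, because a measure annihilating it has an entire Fourier transform that vanishes on a ball.

**Lemma 1.** *There is $C_K\ge1$ with the following property. For every set $S\subset[0,1]$ of $m\ge1$ points and every $t\in[0,1]\setminus S$, some $g\in\mathcal H_K$ satisfies $g(t)=1$, $g|_S=0$ and*
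$$\|g\|_K\le(C_Km)^m\prod_{s\in S}|t-s|^{-1}.$$

*Proof.* Choose $b\in(0,1]$ such that $\omega$ is bounded away from zero on $\{|\xi|\le2b\}$. Fix a real $\phi\in L^2(\mathbb R^d)$ with spectrum in $\{|\xi|\le b\}$ and $\phi(0)=1$. With $x^{(1)}$ the first coordinate of $x$, put
$$g(x)=\phi(x-t)\prod_{s\in S}\frac{\sin(b(x^{(1)}-s)/m)}{\sin(b(t-s)/m)}.$$
Its spectrum lies in $\{|\xi|\le2b\}$, so $\|g\|_K\le C\|g\|_{L^2(\mathbb R^d)}$. Now use $|\sin u|\ge|u|/2$ for $|u|\le1$. ∎

**Lemma 2.** *Let $h>0$ and $0\le r<r+\tau\le r+\delta\le1$. Suppose that $f\in\mathcal H_K$ satisfies*
$$|f(r)|\le h/4,\qquad|f(r+\tau)-h|\le h/4,\qquad L_K\delta^\gamma\|f\|_K\le h/(8\tau).$$
*Then $f(r+\delta)\ge h\delta/(8\tau)$.*

*Proof.* By the mean value theorem, $f'\ge h/(2\tau)$ somewhere in $[r,r+\tau]$. By (3), $f'\ge3h/(8\tau)$ throughout $[r,r+\delta]$. Hence $f(r+\delta)\ge-h/4+3h\delta/(8\tau)\ge h\delta/(8\tau)$. ∎

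## 3 Can Tuning Rescue a Scale That Is Too Small?

### 3.1 Towards the counterexample: clusters at every resolution

For $k\ge3$ let $r_k=2^{-k}$, and take $0<2\tau_k\le\delta_k\le r_k/4$ and $0<\mu_k\le w_k$. *Cluster $k$* consists of three atoms:

| input | probability | label |
|---|---|---|
| $r_k$ | $w_k$ | $0$ |
| $r_k+\tau_k$ | $w_k$ | $1/k$ |
| $r_k+\delta_k$ | $\mu_k$ | $0$ |

We call the first two its *pair* and the third its *witness*. The remaining probability is placed at the input $1$, with label $0$. There is no noise. Linear interpolation in the first coordinate extends the labels to a continuous $f^\star:\mathcal X\to[0,1]$.

### 3.2 One distribution for all tunings

**Theorem 3.** *Let $\rho$ be the cluster distribution with*
$$w_k=e^{-k^3},\qquad\delta_k=e^{-k^{7/2}},\qquad\tau_k=e^{-k^4},\qquad\mu_k=(\tau_k/\delta_k)^2/w_k.$$
*There are events $\Omega_n$ with $\Pr(\Omega_n)\to1$ such that the following holds for every loss and kernel satisfying Assumptions 1 and 2.*

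*(i) For each $\alpha>2$ there are $\lambda_0\in(0,1)$ and $n_0$ such that, on $\Omega_n$ with $n\ge n_0$,*
$$\|f_{\mathbf z}-f^\star\|_{2,\rho}^2\ge\min\Big\{e^{\sqrt{\log(1/\lambda)}},\sqrt n\Big\}$$
*simultaneously for all $\sigma\ge1$ and $0<\lambda\le\min\{\lambda_0,\sigma^{-\alpha}\}$.*

*(ii) For each $\lambda_1>0$ there is $c>0$ such that $\|f_{\mathbf z}-f^\star\|^2_{2,\rho}\ge c$ for all samples, all $\sigma\ge1$ and all $\lambda\ge\lambda_1$.*

*Proof.* We prove (i) in four steps.

**Step 1: the events.** Let $m_n$ be the least $m\ge3$ with $nw_m<1$. Define $\Omega_n$ by two requirements:

- For all $j\ge3$, every atom of cluster $j$ has empirical mass at most $j^2$ times its probability.
- For $3\le j\le m_n-2$, both atoms of pair $j$ have empirical mass at least $w_j/2$.

The first requirement fails for cluster $j$ with probability at most $3/j^2$, by Markov's inequality. For fixed $j$ this probability tends to zero by the law of large numbers. The sum over $j$ therefore tends to zero by dominated convergence.

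For large $n$ we have $nw_{m_n-1}\ge1$. By Chebyshev's inequality, the second requirement fails with probability at most
$$\sum_{j\le m_n-2}\frac8{nw_j}\le\frac{16\,w_{m_n-1}}{w_{m_n-2}}\to0.$$
We work on $\Omega_n$ from now on.

**Step 2: a competitor.** For large $m$, let $S_m$ consist of the input $1$, the pairs with index $j\le m^{3/2}$, and the witnesses with $\tau_j\delta_j\ge\tau_m$. Thus $|S_m|=O(m^{3/2})$.

Fix $j\le m$. The distance from $r_j+\tau_j$ to any atom outside its cluster is at least $2^{-m-2}$. Its distances to the other points of $S_m$ in its own cluster have product at least $\tau_m/2$. Apply Lemma 1 to $r_j+\tau_j$ and the rest of $S_m$, multiply by $1/j$, and sum over $3\le j\le m$. This gives $g_m$ with
$$\|g_m\|_K\le\exp\big(m^4+O(m^{5/2})\big)\le\exp(m^4+m^3).\tag{4}$$

On $S_m$, the function $g_m$ errs only at the points $r_j+\tau_j$ with $j>m$, where it vanishes. The loss at these atoms is at most one, and their total empirical mass is at most
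$$\sum_{j>m}j^2w_j=o(w_m).\tag{5}$$

A witness outside $S_m$ has $j^4+j^{7/2}>m^4$. If $j\le m$, this gives $\mu_j\le\exp(-2m^4+5m^{7/2})$. Also $\sum_{j>m}j^2\mu_j=O(m^2\mu_m)$ and $\sum_{j>m^{3/2}}j^2w_j=o(e^{-2m^4})$. So the atoms outside $S_m$ have total empirical mass at most
$$\exp\big(-2m^4+O(m^{7/2})\big).\tag{6}$$

**Step 3: the minimizer.** Put $\Lambda_m=\exp(-2m^4-4m^3)$. Given $\lambda$, let $m$ be the largest integer with $m\le m_n$ and $\lambda\le\Lambda_m$. The choice of $\lambda_0$ and $n_0$ makes $m$ as large as we need. By (4), $\lambda\|g_m\|_K^2\le w_m^2$. We claim that
$$J_{\mathbf z}(f_{\mathbf z})\le w_m,\qquad\|f_{\mathbf z}\|_K\le\exp\big(m^4+O(m^3)\big).\tag{7}$$

If $m<m_n$, then $\lambda>\Lambda_{m+1}$, so $\sigma\le\lambda^{-1/\alpha}\le\exp(2m^4/\alpha+O(m^3))$. By (2), the loss of $g_m$ is everywhere at most $L\sigma(1+\|g_m\|_K)$. Since $\alpha>2$, (4)–(6) give
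$$\mathcal R_{\mathbf z}(g_m)\le o(w_m)+\exp\big(-(1-2/\alpha)m^4+O(m^{7/2})\big)=o(w_m).$$
Hence $J_{\mathbf z}(f_{\mathbf z})\le J_{\mathbf z}(g_m)\le w_m$ and $\|f_{\mathbf z}\|_K\le\Lambda_{m+1}^{-1/2}$.

If $m=m_n$, the masses (5) and (6) sum to less than $w_m<1/n$. None of these atoms is sampled, so $\mathcal R_{\mathbf z}(g_m)=0$. Hence $J_{\mathbf z}(f_{\mathbf z})\le\lambda\|g_m\|_K^2\le w_m$ and $\|f_{\mathbf z}\|_K\le\|g_m\|_K$. This proves (7) in both cases.

**Step 4: the overshoot.** Let $k=m-2$. Missing a label of pair $k$ by more than $1/(4k)$ would cost at least $\ell(1)w_k/(32k^2)>w_m$. So $f_{\mathbf z}$ fits both labels to that accuracy. By (7),
$$L_K\delta_k^\gamma\tau_k\|f_{\mathbf z}\|_K\le\exp\big(-\gamma k^{7/2}+O(k^3)\big)\le\frac1{8k}.$$
Lemma 2 applies with $h=1/k$, and the witness alone gives
$$\|f_{\mathbf z}-f^\star\|_{2,\rho}^2\ge\mu_k\Big(\frac{\delta_k}{8k\tau_k}\Big)^2=\frac{e^{k^3}}{64k^2}.$$
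If $m<m_n$, then $\log(1/\lambda)\le3k^4$. If $m=m_n$, then $n<e^{(k+2)^3}$. Part (i) follows.

For (ii), note that $\lambda\|f_{\mathbf z}\|_K^2\le\mathcal R_{\mathbf z}(0)\le1$. Choose $k$ with $L_K\lambda_1^{-1/2}\tau_k\le1/(2k)$. By (3), $f_{\mathbf z}$ misses a label of pair $k$ by at least $1/(4k)$, so $c=w_k/(16k^2)$ works. This completes the proof of Theorem 3. ∎

### 3.3 What the counterexample rules out

**Oracle tuning at a bounded scale.** If $\sigma$ stays bounded, parts (i) and (ii) together cover every $\lambda>0$. No rule for choosing $\lambda$ is consistent, even one that knows $f^\star$.

**Mean calibration without localization.** Take $\lambda=n^{-1/2}$ and $\sigma=n^{1/8}$. The standard Rademacher bound on $\mathcal B_{1/\sqrt\lambda}$ gives $\mathcal R(f_{\mathbf z})\le\mathcal R_{\mathbf z}(f_{\mathbf z})+O_P(\sigma/\sqrt{n\lambda})$, which tends to zero by (7). Thus $\sigma\to\infty$ and $\mathcal R(f_{\mathbf z})\to\mathcal R(f^\star)=0$, while the prediction error diverges. The restriction to $\mathcal H_\sigma$ in the calibration result of [7] cannot be removed, even for the estimator itself.

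**Convergence in $L_p$ for any $p>1$.** Take $\mu_k=(\tau_k/\delta_k)^p/w_k$, starting the clusters at a sufficiently large index. The exponent $-2m^4$ in (6) becomes $-pm^4$, which suffices for Step 3 at a fixed scale. Step 4 then gives $\int|f_{\mathbf z}-f^\star|^p\,d\rho_x\ge e^{k^3}/(8k)^p$. At $\sigma=1$ the proof needs only $c\min\{t^2,1\}\le\ell(t)\le C|t|$, so it also covers the absolute and pinball losses. The exponent $1$ in the consistency theorem of [9] for losses of linear growth is therefore best possible.

## 4 Robust Risk Can Be Compared Without Localization

We now allow heavy-tailed noise, under the moment condition of [7].

**Assumption 3.** For a given $\epsilon>0$, the function $a(x)=\mathbb E[|y|^{1+\epsilon}|x]$ belongs to $L^2_{\rho_x}$.

From here on we also require
$$\ell'(t)=2t+O(|t|^{1+\epsilon})\qquad\text{as }t\to0.\tag{8}$$
The Huber loss satisfies (8) for every $\epsilon$. The other losses listed in Section 1.1 satisfy it for $\epsilon\le2$. Put $\chi_\sigma(e)=\min\{|e|,\sigma^{-\epsilon}|e|^{1+\epsilon}\}$.

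**Lemma 4.** *There are $c_1\in(0,1]$ and $C_1>0$ such that, with $\bar t$ the projection of $t$ onto $[-c_1\sigma,c_1\sigma]$, all $e,t\in\mathbb R$ satisfy*
$$\tfrac12\ell_\sigma(t)-2e\bar t-C_1\chi_\sigma(e)|\bar t|\ \le\ \ell_\sigma(e-t)-\ell_\sigma(e)\ \le\ C_1t^2-2et+C_1\chi_\sigma(e)|t|.$$

*Proof.* By homogeneity, assume $\sigma=1$. By (8) and the boundedness of $\ell'$, we have $|\ell'(e)-2e|\le C\chi_1(e)$ for all $e$. The upper bound follows because $\ell'$ is Lipschitz.

For the lower bound, choose $c_1\le1$ with $\ell''\ge1$ on $[-2c_1,2c_1]$, and put $c_2=\min\{c_1,\ell(c_1)/(4L+4)\}$. When $|e|>c_2$ we have $1+|e|\le C\chi_1(e)$.

Suppose $|t|\le c_1$. If $|e|\le c_2$, Taylor's formula gives $\ell(e-t)-\ell(e)\ge-\ell'(e)t+t^2/2$, which suffices by (2). If $|e|>c_2$, each of $|\ell(e-t)-\ell(e)|$, $\ell(t)$ and $|et|$ is at most $C\chi_1(e)|t|$, which again suffices.

Suppose $|t|>c_1$. Then
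$$\ell(e-t)-\ell(e)+2e\bar t\ge\ell(t)-(2L+2)|e|.$$
The subtracted term is at most $\ell(t)/2$ if $|e|\le c_2$, and at most $C\chi_1(e)|\bar t|$ otherwise. ∎

The next statement extends the comparison theorem of [7], up to constants, to general losses and unbounded functions.

**Corollary 5.** *Under Assumption 3, every $f\in L^2_{\rho_x}$ satisfies*
$$\frac14\int\ell_\sigma(f-f^\star)\,d\rho_x-\frac{C\|a\|_{2,\rho}^2}{\sigma^{2\epsilon}}\ \le\ \mathcal R(f)-\mathcal R(f^\star)\ \le\ C\|f-f^\star\|_{2,\rho}^2+\frac{C\|a\|_{2,\rho}^2}{\sigma^{2\epsilon}},$$
*where $C$ depends only on $\ell$ and $\epsilon$.*

*Proof.* Apply Lemma 4 with $e=y-f^\star(x)$ and $t=f(x)-f^\star(x)$. We have $\mathbb E[e|x]=0$ and $\mathbb E[\chi_\sigma(e)|x]\le2^{1+\epsilon}\sigma^{-\epsilon}a(x)$. Use Young's inequality and $\ell(1)\bar t^2\le\ell_\sigma(t)$, and integrate over $x$. ∎

## 5 Error Analysis: The Exact Threshold and the Exact Bias

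Assumptions 1 and 2 and condition (8) are in force throughout this section.

### 5.1 Which tunings learn under heavy-tailed noise?

We use the capacity condition of [7].

**Assumption 4.** For some $0<q<2$, the sup-norm covering numbers satisfy $\log\mathcal N(\mathcal B_R,\eta)\le c_K(R/\eta)^q$ for all $R\ge1$ and $\eta>0$.

Gaussian kernels satisfy this for every $q>0$ [3]. Matérn kernels satisfy it with $q=2d/(2\nu+d)$ [1]. Assumption 3 with $\epsilon>1$ implies the case $\epsilon=1$, so we may take $\epsilon\le1$.

**Theorem 6.** *Let $0<\epsilon\le1$, and let Assumption 4 hold with $q<2\epsilon$. For deterministic sequences $\sigma_n\ge1$ and $\lambda_n>0$, the following are equivalent.*

*(i) $\|f_{\mathbf z}-f^\star\|_{2,\rho}\to0$ in probability for every noiseless $\rho$ with continuous $f^\star:\mathcal X\to[0,1]$.*

*(ii) $\lambda_n\to0$ and $\liminf_n\lambda_n\min\{n,\sigma_n^2\}>0$.*

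*(iii) For every $\rho$ satisfying Assumption 3, both $\|f_{\mathbf z}-f^\star\|_{2,\rho}\to0$ and $\|f_{\mathbf z}\|_\infty/\sigma_n\to0$ in probability.*

Part (iii) does not require $f^\star$ to be bounded. It clearly implies (i).

*Proof that (i) implies (ii).* Theorem 3(ii) forces $\lambda_n\to0$. Suppose that $\lambda_n\min\{n,\sigma_n^2\}\to0$ along a subsequence. We construct clusters and sample sizes $n_k$ inductively, by a gliding-hump argument, starting from $n_2=1$.

At stage $k\ge3$, set $w_k=2^{-k-2}/n_{k-1}$. By Lemma 1 there is a constant $B$, determined by the earlier clusters, with the following property. For each $0<\tau\le r_k/8$, some $g$ with $\|g\|_K\le B/\tau$ reproduces the labels at $1$, on the earlier clusters, and on the pair $r_k,r_k+\tau$. Choose $\theta>0$ and $0<\delta_k\le r_k/4$ with
$$2\theta^2<\frac{\ell(1)w_k}{32k^2},\qquad 2L_KB\delta_k^\gamma\le\frac1{8k}.$$
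For a candidate sample size $n$, put
$$\tau_k=B\sqrt{\lambda_n}/\theta,\qquad\mu_k=64k^3\tau_k^2/\delta_k^2=A\lambda_n,$$
where $A$ does not depend on $n$. The corresponding $g$ satisfies $\lambda_n\|g\|_K^2\le\theta^2$.

Let $W$ be the contribution of witness $k$ to $\mathcal R_{\mathbf z}(g)$. Then $\Pr(W>0)\le An\lambda_n$, and (2) gives $\mathbb EW\le AL\theta\sigma_n\sqrt{\lambda_n}$. Hence
$$\Pr(W>\theta^2)\le A\min\{n\lambda_n,\ L\sigma_n\sqrt{\lambda_n}/\theta\},$$
which tends to zero along the subsequence. Choose $n=n_k>n_{k-1}$ in it so that this probability and $8/(n_kw_k)$ are at most $2^{-k}$, and so that $2\tau_k\le\delta_k$ and $\mu_k\le w_k$. This completes stage $k$.

In the resulting distribution, the clusters after $k$ have total probability at most $2^{-k}/n_k$. At sample size $n_k$, the following therefore hold together with probability at least $1-3\cdot2^{-k}$: no later cluster is sampled, both atoms of pair $k$ have empirical mass at least $w_k/2$, and $W\le\theta^2$.

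On this event $J_{\mathbf z}(f_{\mathbf z})\le J_{\mathbf z}(g)\le2\theta^2$. So $f_{\mathbf z}$ fits pair $k$ within $1/(4k)$, and $\|f_{\mathbf z}\|_K\le2B/\tau_k$. Lemma 2 gives
$$\|f_{\mathbf z}-f^\star\|_{2,\rho}^2\ge\mu_k\big(\delta_k/(8k\tau_k)\big)^2=k,$$
contradicting (i). ∎

*Proof that (ii) implies (iii).* Fix $\rho$, drop the index $n$, and take $n$ large. Define $\|g\|_\lambda^2=\|g\|_{2,\rho}^2+\lambda\|g\|_K^2$, with unit ball $U$. Let $T=\int K_x\otimes K_x\,d\rho_x$, where $K_x=K(x,\cdot)$, and put
$$N(x)=\langle K_x,(T+\lambda)^{-1}K_x\rangle_K=\sup_{g\in U}g(x)^2\le1/\lambda.$$

**Step 1: two bounds on $N$.** Let $s_j$ be the $j$th largest eigenvalue of $T$. The ball $\mathcal B_1$ contains a $j$-dimensional $L^2_{\rho_x}$ ball of radius $\sqrt{s_j}$. Comparing volumes gives $\mathcal N(\mathcal B_1,\sqrt{s_j}/2)\ge2^j$. Thus $s_j\le Cj^{-2/q}$, and
$$\int N\,d\rho_x=\sum_j\frac{s_j}{s_j+\lambda}\le C\lambda^{-q/2}.\tag{9}$$
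Moreover,
$$\eta_\lambda^2:=\lambda\sup_{x\in\operatorname{supp}\rho_x}N(x)\to0.$$
Indeed, the functions in $\sqrt\lambda\,U$ lie in $\mathcal B_1$, which is relatively compact in $C(\mathcal X)$. Their $L^2_{\rho_x}$ norms are at most $\sqrt\lambda$, so every uniform limit point as $\lambda\to0$ vanishes on the support.

**Step 2: growth of the objective.** Let $Z=\sup_{g\in U}|(P_n-P)g^2|$. We use a self-bounding argument of the kind used by Rudelson [14]. For $g,\tilde g\in U$,
$$\big(P_n(g^2-\tilde g^2)^2\big)^{1/2}\le2\sqrt{1+Z}\sup_{\operatorname{supp}\rho_x}|g-\tilde g|.$$
Since $0\in U\subset\mathcal B_{1/\sqrt\lambda}$, symmetrization and Dudley's entropy bound [10] give
$$\mathbb EZ\le C\sqrt{\frac{1+\mathbb EZ}{n}}\int_0^{2\eta_\lambda/\sqrt\lambda}(u\sqrt\lambda)^{-q/2}\,du\le C\,\frac{\eta_\lambda^{1-q/2}}{\sqrt{n\lambda}}\sqrt{1+\mathbb EZ}.$$
By (ii), $\mathbb EZ\to0$. We may therefore work on the event $Z\le1/2$.

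For $g\in\mathcal H_K$ put $r=\|g\|_\lambda$, $s=\sqrt\lambda\|g\|_K$ and $v^2=P_ng^2$, so that $v^2+s^2\ge r^2/2$. The condition on $\lambda\sigma^2$ gives $\|g\|_\infty\le Cs\sigma$. Hence (2) yields $P_n\ell_\sigma(g)\ge cv^2/\max\{1,s^2\}$. For $s>1$ we have $v^2/s^2+s^2\ge\max\{2v,s\}\ge r/2$. Combining this with the case $s\le1$,
$$\tfrac12P_n\ell_\sigma(g)+\lambda\|g\|_K^2\ge c_3\min\{r^2,r\}\qquad\text{for all }g\in\mathcal H_K,\tag{10}$$
with a constant $c_3>0$.

**Step 3: the noise.** Fix $0<\iota<c_3/4$. Since $|f^\star|\le1+a\in L^2_{\rho_x}$, there is $f_0\in\mathcal H_K$ with $\|f_0-f^\star\|_{2,\rho}\le\iota$. Put $e=y-f_0(x)$. Then $a_0(x)=\mathbb E[|e|^{1+\epsilon}|x]$ is in $L^2_{\rho_x}$. In the notation of Lemma 4, let
$$V_g=2e\,\overline{g(x)}+C_1\chi_\sigma(e)\big|\overline{g(x)}\big|.$$
By Cauchy–Schwarz,
$$PV_g\le\big(2\iota+C_1\sigma^{-\epsilon}\|a_0\|_{2,\rho}\big)\|g\|_\lambda.\tag{11}$$

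As a function of $g(x)$, $V_g$ is $C|e|$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle [10] reduce its fluctuations to those of the linear class $\{|e|g\}$, and give
$$\mathbb E\sup_{g\in rU}|(P_n-P)V_g|\le\frac{Cr}n\,\mathbb E\Big(\sum_ie_i^2N(x_i)\Big)^{1/2}\le Cr\Big(n^{-\epsilon}\int a_0N^{(1+\epsilon)/2}d\rho_x\Big)^{\frac1{1+\epsilon}}.$$
The last step bounds the Euclidean norm by the $(1+\epsilon)$-norm and uses Jensen's inequality. By Cauchy–Schwarz, $N\le1/\lambda$ and (9), the integral is at most $C\lambda^{-\epsilon/2-q/4}$. Since $\lambda\ge c/n$, the whole expression is at most $Cr\,n^{-(2\epsilon-q)/(4+4\epsilon)}$.

Apply Markov's inequality at the $O(\log n)$ radii $r=2^j\in[1,2n^2]$. With probability tending to one,
$$|(P_n-P)V_g|\le\iota\max\{1,\|g\|_\lambda\}\qquad\text{whenever }\|g\|_\lambda\le n^2.\tag{12}$$

**Step 4: conclusion.** Let $g=f_{\mathbf z}-f_0$ and $r=\|g\|_\lambda$. From $\lambda\|f_{\mathbf z}\|_K^2\le P_ny^2\le n(P_n|y|)^2$ we get $r=O_P(n)$, so (12) applies with probability tending to one. Combining Lemma 4 with (10)–(12), and using $\sigma\to\infty$,
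$$\begin{aligned}0\ge J_{\mathbf z}(f_{\mathbf z})-J_{\mathbf z}(f_0)&\ge\tfrac12P_n\ell_\sigma(g)+\lambda\|g\|_K^2-P_nV_g-2\sqrt\lambda\|f_0\|_K\,r\\&\ge c_3\min\{r^2,r\}-4\iota\max\{1,r\}.\end{aligned}$$
This forces $r^2\le4\iota/c_3$. Now $\|f_{\mathbf z}-f^\star\|_{2,\rho}\le r+\iota$ and $\|f_{\mathbf z}\|_\infty/\sigma\le C(r+\sqrt\lambda\|f_0\|_K)$, with $C$ and $c_3$ independent of $\iota$. Letting $\iota\to0$ completes the proof of Theorem 6. ∎

The necessity proof uses no capacity condition. If $2\epsilon\le q<2$, the bound in Step 3 is still polynomially small when $\lambda_n\ge n^{-\vartheta}$ for some $\vartheta<4\epsilon/(2\epsilon+q)$. The equivalence then holds among such sequences.

### 5.2 Matching bounds on the bias

Let $\mathcal D(u)=\min_{f\in\mathcal H_K}\{\|f-f^\star\|_{2,\rho}^2+u\|f\|_K^2\}$. For $\epsilon>0$ and $0<\beta\le1$, let $\mathcal P$ consist of the distributions with
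$$\|f^\star\|_\infty\le1,\qquad\|a\|_{2,\rho}\le1,\qquad\mathcal D(u)\le u^\beta\ \text{ for all }u>0.$$
These are the distributional assumptions of the rate theorem in [7], with constants normalized.

**Theorem 7.** *Put $G=\lambda^\beta+\sigma^{-2\epsilon}$ and $R=\sqrt{G/\lambda}$. There is $\lambda_0\in(0,1]$ such that, uniformly in $\sigma\ge1$ and $0<\lambda\le\lambda_0$,*
$$\sup_{\rho\in\mathcal P}\|f_{\sigma,\lambda}-f^\star\|_{2,\rho}^2\ \asymp\ G\,\frac{R^2}{\ell_\sigma(R)}.$$
*The right side is of order $G+G^{3/2}/(\sigma\sqrt\lambda)$ for the Huber loss, and of order $G+G^2/(\lambda\sigma^2)$ for every bounded loss.*

*Proof.* The function $Q(t)=t^2/\ell_\sigma(t)$ is nondecreasing on $(0,\infty)$ and satisfies $Q(bt)\le b^2Q(t)$ for $b\ge1$. Also $R\ge1$.

**Upper bound.** Compare $f=f_{\sigma,\lambda}$ with the minimizer defining $\mathcal D(\lambda)$. Corollary 5 gives
$$\tfrac14\int\ell_\sigma(f-f^\star)\,d\rho_x+\lambda\|f\|_K^2\le CG.\tag{13}$$
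Thus $\|f-f^\star\|_\infty\le CR$, and $(f-f^\star)^2\le CQ(R)\,\ell_\sigma(f-f^\star)$ pointwise. Integrate and use (13) again.

**Lower bound: the distribution.** Fix the constants
$$c_*=\ell(1)/128,\qquad\theta=\sqrt{c_*/8},\qquad A=32L/\ell(1),$$
and $\delta\in(0,1]$ with $24L_KC_K\delta^\gamma\le1$. For a small constant $c_0$, put
$$h=c_0\sqrt G,\qquad\tau=\frac{C_K\sqrt\lambda}\theta,\qquad R_0=\frac{\theta h}{\sqrt\lambda},\qquad\mu=\frac{\theta^2h^2}{\ell_\sigma(R_0)}.$$
By (2), $\mu\le\max\{\lambda,\theta^2h^2\}/\ell(1)$. Since $G\le2$, small $c_0$ and $\lambda_0$ ensure $\mu\le1/4$, $2\tau\le\delta$ and $h\le\ell(1)/(4L)$.

Give the inputs $0,\tau,\delta$ the probabilities $w,w,\mu$, where $w=(1-\mu)/2$. Let $y=0$ at $0$ and at $\delta$. At $\tau$ there are two cases.

- If $\lambda^\beta\ge\sigma^{-2\epsilon}$, let $y=h$. Testing with zero and with the three-point interpolant from Lemma 1 gives $\mathcal D(u)\le Ch^2\min\{1,u/\lambda\}\le2Cc_0^2u^\beta$.
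- Otherwise, let $y=-A\sigma$ with probability $h/(h+A\sigma)$, and $y=h$ with the remaining probability. Then $f^\star=0$, $\mathcal D=0$, and $a\le h+h(A\sigma)^\epsilon\le\sqrt2c_0(1+A^\epsilon)$.

In both cases $\rho\in\mathcal P$ once $c_0$ is small.

**Lower bound: the minimizer.** Let $\varphi(u)=\mathbb E[\ell_\sigma(y-h-u)-\ell_\sigma(y-h)\mid x=\tau]$. In both cases, (2) and the Lipschitz property give
$$\varphi(u)\ge\tfrac12\ell(1)\min\{u^2,\sigma^2\}-Lh\min\{|u|/A,\sigma\}.$$
Considering the ranges $|u|\le h/4$, $h/4\le|u|\le\sigma$ and $|u|\ge\sigma$ in turn, we obtain
$$\varphi\ge-c_*h^2\ \text{ everywhere},\qquad\min\{\varphi(u),\ell_\sigma(u)\}\ge2c_*h^2\ \text{ for }|u|\ge h/4.\tag{14}$$
Up to an additive constant, the population objective is
$$F(f)=w\,\ell_\sigma(f(0))+w\,\varphi(f(\tau)-h)+\mu\,\ell_\sigma(f(\delta))+\lambda\|f\|_K^2.$$

Lemma 1 provides $g$ with $g(0)=0$, $g(\tau)=h$ and $\|g\|_K\le C_Kh/\tau=R_0$. Thus $F(g)\le2\theta^2h^2=c_*h^2/4$. By (14), a function missing either of these two values by more than $h/4$ has $F\ge wc_*h^2>F(g)$. So $f_{\sigma,\lambda}$ fits both within $h/4$.

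Again by (14), $\lambda\|f_{\sigma,\lambda}\|_K^2\le F(g)+wc_*h^2\le8\theta^2h^2$, so $\|f_{\sigma,\lambda}\|_K\le3C_Kh/\tau$. Lemma 2 gives $f_{\sigma,\lambda}(\delta)\ge\delta R_0/(8C_K)$. Since $R_0=\theta c_0R$,
$$\|f_{\sigma,\lambda}-f^\star\|_{2,\rho}^2\ge c\mu R_0^2=c\,\theta^2h^2Q(R_0)\ge cG\,Q(R).$$
This completes the proof of Theorem 7. ∎

The noiseless construction also bounds the error of $f_{\mathbf z}$ itself. Use it with $G$ replaced by $\lambda^\beta$. For $n$ above an absolute constant, with probability at least $1/3$, the inputs $0$ and $\tau$ each have empirical mass at least $1/4$ and the input $\delta$ has at most $2\mu$. Then $J_{\mathbf z}(g)\le3\theta^2h^2$, whereas missing the pair costs at least $16\theta^2h^2$. The same argument gives
$$\|f_{\mathbf z}-f^\star\|_{2,\rho}^2\ge c\,\lambda^\beta\,Q\big(\lambda^{(\beta-1)/2}\big).\tag{15}$$

### 5.3 From sufficient to sharp: the admissible couplings

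Let $\lambda\asymp\sigma^{-\alpha}$ with $\alpha>0$ and $\sigma\to\infty$, and put $\zeta=\min\{\alpha\beta,2\epsilon\}$. The localization in [7] requires $\alpha\le\min\{1+\epsilon,2\}$. Theorems 6 and 7 give the exact ranges.

| Property | Holds if and only if |
|---|---|
| Universal consistency, given $\liminf n\lambda>0$ | $\alpha\le2$ |
| Worst-case squared bias of order $\lambda^\beta+\sigma^{-2\epsilon}$ | $\alpha\le2+\zeta$ |
| Vanishing worst-case bias, bounded losses | $\alpha<2+2\zeta$ |
| Vanishing worst-case bias, Huber loss | $\alpha<2+3\zeta$ |

For consistency, the restriction $\alpha\le1+\epsilon$ can thus be dropped, while $\alpha\le2$ cannot be relaxed. By (15), the finite-sample bound of [7], which is $\lambda^\beta$ up to logarithms, cannot extend to $\alpha(1-\beta)>2$.

The choice $\alpha=2\epsilon/\beta$ balances the two usual biases. It incurs no further bias exactly when $\beta\ge\epsilon/(1+\epsilon)$. For $\epsilon\le1$, the analysis in [7] reaches this choice only when $\beta$ is at least twice as large.

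## 6 Extended Discussion and Perspectives

### 6.1 Does a smaller scale act as a regularizer?

Feng and Wu [7] interpret a smaller $\sigma$ as a form of stronger regularization. In the worst case it has the opposite effect, since it weakens the penalty on large prediction errors and must be offset by a larger $\lambda$. In Theorem 6, $\sigma^2$ enters exactly as the sample size does. An input of probability about $\lambda$ restrains the estimator only if it is sampled, which requires $n\lambda\gtrsim1$, and if the loss responds to its residual, which requires $\sigma^2\lambda\gtrsim1$.

### 6.2 The scope of the lower bounds

Some smoothness of the kernel is needed. For $K(x,x')=e^{-|x-x'|}$ on $[0,1]$, truncating a function reduces its norm. Hence $\|f_{\mathbf z}\|_\infty\le\max_i|y_i|$, and no overshoot occurs.

Our examples use a fixed kernel and discrete input distributions, both of which [7] permits. They do not conflict with results that restrict the input distribution, such as [8].

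The lower bounds concern the scheme (1). If a bound on $f^\star$ is known, (13) shows that truncating the population solution restores a squared bias of order $G$. We make no claim here about minimax rates over all estimators.

## 7 Conclusion

For sufficiently smooth kernels, every universally consistent deterministic tuning of robust kernel regression keeps the estimator in the effective hypothesis space with probability tending to one. The exact coupling is $\liminf\lambda\sigma^2>0$, for convex and redescending losses alike, and it is needed even without noise. Under a source condition, the two usual biases describe the worst case exactly while $\sqrt{G/\lambda}=O(\sigma)$. Beyond that range, the growth of the loss determines the additional error.
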